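\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Gtil}{\widetilde{G}}
\newcommand{\Atil}{\widetilde{A}}
\newcommand{\softO}{\widetilde{O}}
\newcommand{\dom}{\sqsubseteq}
\newcommand{\pleq}{\preccurlyeq}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\prune}{\ensuremath{\mathtt{SampleAndPrune}}}
\newcommand{\msparsify}{\ensuremath{\mathtt{MetricSparsify}}}
\newcommand{\test}{\ensuremath{\mathtt{Test}}}
\newcommand{\fast}{\ensuremath{\mathtt{FastSparsify}}}
\newcommand{\algbox}[1]{\par\vskip 0.15in\noindent
  \fbox{\begin{minipage}{0.96\textwidth}#1\end{minipage}}\par\vskip 0.15in}

\begin{document}

\title{Metric Sparsification of Graphs}
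\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sparsifiers that work for all metrics on the vertex set at once.
A reweighted subgraph is a $(K,1+\epsilon)$-metric approximation of a graph if, for every metric and every $t$, the weight of the edges longer than $Kt$ in either graph is at most $1+\epsilon$ times the weight of the edges longer than $t$ in the other.
Such a subgraph is a $K$-spanner for the hop distance and a $(1+\epsilon)$-cut sparsifier.
The two graphs also simulate each other's multicommodity flows with congestion $(1+\epsilon)K$ and dilation $K$.

We prove that every weighted undirected graph has such an approximation with $O(\gamma_K(n)\log^2 n/\epsilon^2)$ edges, where $\gamma_K(n)$ is the number of edges that $K$-spanners alone need in the worst case.
For fixed $q$ strictly between $(2k-1)^2$ and $(2k+1)^2$, we show that the worst-case size of a reweighted subgraph preserving all multicommodity flows within a factor $q$ is $\gamma_{2k-1}(n)$, up to a factor $O(\log^2 n)$.
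Subgraphs with these flow guarantees can be found in randomized polynomial time.

For polynomially bounded weights and $k\le\log n$, we give a randomized nearly-linear time algorithm that finds an $(O(k),1+\epsilon)$-metric approximation with $\softO(n^{1+1/k}/\epsilon^2)$ edges.
Its output is also a $(1+\epsilon)$-spectral sparsifier.
\end{abstract}

\section{Introduction}

A sparsifier is a graph with few edges that can stand in for a given graph.
There are three classical answers to the question of what it should preserve.
A spanner~\cite{Chew,PelegSchaffer,ADDJS} preserves distances.
A cut sparsifier~\cite{BenczurKarger} preserves the weight of every cut.
A spectral sparsifier, as defined by Spielman and Teng~\cite{SpielmanTeng}, preserves the sum $\sum_{(u,v)} w_{u,v}(x(u)-x(v))^2$ for every real vector $x$.
Each of these notions puts a metric on the vertices and looks at how long the edges are.
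They differ in the metrics they allow: a shortest-path metric, the metrics of cuts, or the metrics of the line.

We ask what can be preserved when every metric is allowed.
For a weighted undirected graph $G$ and a metric $d$ on its vertices, let $G[d>t]$ be the total weight of the edges $(u,v)$ with $d(u,v)>t$.
Distinct vertices may be at distance zero.
We call $\Gtil$ a \emph{$(K,\sigma)$-metric approximation} of $G$ if, for every metric $d$ and every $t\ge0$,
\begin{equation}\label{eqn:def}
  G[d>Kt]\le\sigma\,\Gtil[d>t]
  \qquad\text{and}\qquad
  \Gtil[d>Kt]\le\sigma\,G[d>t].
\end{equation}
We refer to the positive integer $K$ as the \emph{stretch}.
Section~\ref{sec:background} shows that this one condition has the following consequences.
\begin{itemize}
\item Every cut has the same weight in the two graphs, up to a factor $\sigma$.
\item The ends of each edge of $G$ are joined by a path of at most $K$ edges in $\Gtil$.
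\item For every map $f$ into any metric space and every $p>0$, the energy $\sum w_{u,v}\,d(f(u),f(v))^p$ is the same in the two graphs, up to a factor $\sigma K^p$.
\item With weights read as capacities, a multicommodity flow in either graph can be carried by the other with at most $\sigma K$ times the congestion, on paths with at most $K$ times as many edges.
\end{itemize}

Let $\gamma_K(n)$ be the largest number of edges in an $n$-vertex graph with no cycle of length at most $K+1$.
This is the worst-case size of a $K$-spanner.
It is known that $\gamma_{2k-1}(n)\le n^{1+1/k}+n$~\cite{AHL}, and that this is tight up to a constant factor for $k=1,2,3,5$~\cite{Wenger}.

Our main result, Theorem~\ref{thm:exist}, says that preserving all metrics costs little more than preserving one.
For every $K$ and every $\epsilon\in(0,1]$, every weighted graph has a reweighted subgraph with
\[
  O\left(\gamma_K(n)\,\log^2 n/\epsilon^2\right)
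\]
edges that is a $(K,1+\epsilon)$-metric approximation.
For fixed $\epsilon$ this is optimal up to the factor $\log^2 n$, whatever the true value of $\gamma_K(n)$ may be.

The construction behind that theorem uses an exhaustive search.
A randomized polynomial-time variant (Theorem~\ref{thm:route}) has the same size and the same guarantee for flows, although it does not certify \eqref{eqn:def} itself.
Together with a lower bound, it shows that the size of flow-preserving subgraphs behaves like a step function of their quality, with steps at the odd squares (Corollary~\ref{cor:steps}).
In particular, up to logarithmic factors, preserving all multicommodity flows within a fixed factor $q$ takes $n^2$ edges for $q<9$, $n^{3/2}$ edges for $9<q<25$, and $n^{4/3}$ edges for $25<q<49$.

If a constant factor in the stretch is acceptable, then \eqref{eqn:def} can be achieved in nearly-linear time.
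Let $k\le\log n$, and suppose that the weights lie in $[1,\omega]$.
Theorem~\ref{thm:fast} gives a randomized algorithm that runs in time $\softO(m)$ and with high probability returns an $(O(k),1+\epsilon)$-metric approximation with $\softO(n^{1+1/k}\epsilon^{-2}\log(2\omega))$ edges.
Here $m$ is the number of edges, and $\softO$ hides a fixed power of $\log n$.
The same subgraph is a $(1+\epsilon)$-spectral sparsifier.
We have not tried to optimize the constants or logarithms in this algorithm.

\section{The Bigger Picture}

Spectral sparsifiers with $O(n\log n/\epsilon^2)$ edges were constructed in~\cite{SpielmanSrivastava}, and ones with $O(n/\epsilon^2)$ edges in~\cite{BSS}.
They preserve the quadratic energy of maps into Hilbert space.
Energies of maps into other spaces are the subject of the theory of nonlinear spectral gaps~\cite{MendelNaor}, which in our terms compares a sparse graph with the complete graph.
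Sparsifiers for other exponents, with real-valued maps, are studied in~\cite{ABKS,KalmanKrauthgamer}.
Spanners have been used to build spectral sparsifiers~\cite{KapralovPanigrahy,KoutisXu}, but Example~1 shows that being both does not imply \eqref{eqn:def}.

By the flow-cut theorem~\cite{LLR}, a graph and its cut sparsifier can be routed in each other with congestion $O(\log n)$.
Spanners that control congestion as well as distance were studied by Busch, Kowalski and Robinson~\cite{BKR} and by Chuzhoy and Parter~\cite{ChuzhoyParter}.
Hop-constrained expander decompositions~\cite{HRG} are a related tool.
At constant path length, the routings supplied by such decompositions lose a small power of $n$ in congestion, where we lose a constant.

The closest result that we can extract from earlier work combines two theorems.
Matou\v{s}ek~\cite{Matousek} embeds every $n$-point metric in $\ell_\infty^{\softO(n^{1/k})}$ with distortion $2k-1$.
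Jambulapati, Lee, Liu and Sidford~\cite{JLLS} sparsify any sum of seminorms in $N$ variables to $\softO(N/\epsilon^2)$ terms.
Together they give subgraphs with $\softO(n^{1+1/k}/\epsilon^2)$ edges and congestion $(1+\epsilon)(2k-1)$ in both directions.
We have not seen this combination stated.
It does not bound the lengths of the paths, it does not give \eqref{eqn:def}, and its size is not tied to $\gamma_K(n)$.

Brakensiek and Guruswami~\cite{BrakensiekGuruswami} sparsify any weighted set system to a size nearly linear in its chain length.
Their setting has no gap between the two thresholds in \eqref{eqn:def}.
With no gap our problem has no solution, as a single edge can be the only long one.
The gap also rules out the usual strategy of halving the number of edges many times, because each halving would multiply the stretch.
We therefore sample in one step.

Several ideas are borrowed.
From Spielman and Teng~\cite[Section~7]{SpielmanTeng} we take the plan of removing violating sets, keeping half of the graph, and recursing on the rest.
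Our treatment of widely separated weights adapts theirs and that of~\cite{BenczurKarger}.
Greedy spanners are due to Alth\"ofer et al.~\cite{ADDJS}, and using them as short descriptions is in the spirit of sample compression~\cite{LittlestoneWarmuth}.
The fast algorithm uses the entropy method for random walks~\cite{KaimanovichVershik} and the random scaling of precision sampling~\cite{AKO}.

\section{Outline}

Section~\ref{sec:background} restates \eqref{eqn:def} combinatorially and relates it to flows.
Section~\ref{sec:examples} gives two examples, the second of which supplies our lower bounds.

The key step is in Section~\ref{sec:prune}.
A random sample need not approximate a graph, but we show that both can be pruned until they approximate each other, at the price of at most half the weight.
Section~\ref{sec:weighted} applies this repeatedly to prove the existence theorem and its polynomial-time variant.

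Sections~\ref{sec:walks} and~\ref{sec:fast} do not depend on the two before them.
They show that an edge is safe to sample when short random walks from its ends overlap, and that such edges are plentiful and easy to recognize.

\section{Background and Notation}\label{sec:background}

All graphs are undirected, on a common set $V$ of $n\ge2$ vertices, and input graphs have no isolated vertices.
Logarithms written $\log$ have base $2$.
We identify a weighted graph with a nonnegative function on pairs of distinct vertices, so graphs may be added and scaled.
A set or multiset of pairs is a graph whose weights are the multiplicities.
For a set $S$ of pairs, $G(S)$ is its total weight in $G$, and $\overline S$ is its complement.
We write $L_G$ for the Laplacian of $G$ and $\pleq$ for the semidefinite order.
As in~\cite{SpielmanTeng}, $\Gtil$ is a $\sigma$-spectral approximation of $G$ if $L_{\Gtil}/\sigma\pleq L_G\pleq\sigma L_{\Gtil}$.

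Let $S^K$ be the set of pairs joined by a path of at most $K$ edges of $S$.
With $K$ understood, we write
\[
  G\dom H\qquad\text{if}\qquad G\bigl(\overline{S^K}\bigr)\le H\bigl(\overline S\bigr)\quad\text{for every set of pairs $S$.}
\]
Such inequalities may be added and scaled, and $G\dom G$.
They remain true if we lower weights on the left or raise weights on the right.
The relation is not transitive.

\begin{proposition}\label{pro:dom}
We have $G\dom H$ if and only if $G[d>Kt]\le H[d>t]$ for all metrics $d$ and all $t\ge0$.
In that case
\[
  \sum_e G(e)\,d(e)^p\le K^p\sum_e H(e)\,d(e)^p
\]
for every metric $d$ and every $p>0$.
In particular, $L_G\pleq K^2L_H$.
\end{proposition}
\begin{proof}
Given $d$ and $t$, let $S$ be the set of pairs at distance at most $t$.
Pairs in $S^K$ are at distance at most $Kt$, which proves one direction.
For the other, given $S$, let $d$ be the hop distance in $S$ truncated at $K+1$, and take $t=1$.
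The inequality between energies follows by integrating against $pt^{p-1}\,dt$.
\end{proof}

So, \eqref{eqn:def} says that $G\dom\sigma\Gtil$ and $\Gtil\dom\sigma G$.
Cuts are preserved because $S^K=S$ when $S$ consists of the pairs that do not cross a given cut.
The spanner property is the case in which $S$ is the edge set of $\Gtil$.

A \emph{routing} of $G$ in $H$ sends, for each edge $e$ of $G$, a flow of value $G(e)$ between the ends of $e$ along simple paths of $H$.
It has \emph{congestion} $\alpha$ if the total load on each edge $g$ is at most $\alpha H(g)$.
It has \emph{dilation} $K$ if each path has at most $K$ edges.
By substituting these paths for edges, one transfers any multicommodity flow from $G$ to $H$.
We say that $\Gtil$ has \emph{flow quality} $q$ if $G$ routes in $\Gtil$ and $\Gtil$ routes in $G$ with congestions whose product is at most $q$.
Equivalently, after $\Gtil$ is scaled, the least congestion of every set of demands in $G$ is between $1$ and $q$ times its least congestion in $\Gtil$.

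\begin{lemma}[Route or Refute]\label{lem:lp}
Let $G$ and $H$ be weighted graphs, let $\sigma>0$, and let $F$ be a set of pairs that are not edges of $H$.
At least one of the following exists.
\begin{itemize}
\item[(L.1)] A routing of $G$ in $H+F$ of dilation $K$ that puts load at most $\sigma K H(g)$ on each edge $g$ of $H$. The load on $F$ is unrestricted.
\item[(L.2)] A set $S$ of edges of $H$ with $G\bigl(\overline{(F\cup S)^K}\bigr)>\sigma H\bigl(\overline S\bigr)$.
\end{itemize}
For rational inputs, one of them can be found in polynomial time.
\end{lemma}
\begin{proof}
If some edge of $G$ has no path of at most $K$ edges in $H+F$, then the whole edge set of $H$ satisfies (L.2).
Otherwise, suppose that (L.1) is infeasible.
Linear programming duality gives lengths $\ell\ge0$ on the edges of $H$ with
\[
  \sum_e G(e)\,\ell^*(e)>\sigma K\sum_g H(g)\,\ell(g).
\]
Here $\ell^*(e)$ is the least length of a path of at most $K$ edges between the ends of $e$, and edges of $F$ have length zero.
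Let $S_t=\{g:\ell(g)\le t\}$.
We have $e\notin(F\cup S_t)^K$ whenever $t<\ell^*(e)/K$, so
\[
  \int_0^\infty G\bigl(\overline{(F\cup S_t)^K}\bigr)\,dt
  \ge\frac1K\sum_e G(e)\,\ell^*(e)
  >\sigma\int_0^\infty H\bigl(\overline{S_t}\bigr)\,dt.
\]
Thus some $S_t$ satisfies (L.2).
The linear program has polynomial size when written as a flow on $\min(K,n)+1$ copies of $V$.
\end{proof}

Taking $F=\emptyset$, we see that $G\dom\sigma H$ implies a routing of $G$ in $H$ with congestion $\sigma K$ and dilation $K$.

We will use three standard concentration bounds, in which $\epsilon\in(0,1]$.
Let $Z$ be a sum of $s$ independent variables with values in $[0,b]$.
Hoeffding's inequality says that $\Pr[|Z-\E Z|>\delta sb]\le2e^{-2s\delta^2}$.
The Chernoff bound, with exponents $\ln(1+\epsilon)/b$ and $-\epsilon/b$, says that each of
\begin{equation}\label{eqn:chernoff}
  Z\le(1+\epsilon)\,\E Z+2bx/\epsilon
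  \qquad\text{and}\qquad
  (1-\epsilon)\,\E Z\le Z+2bx/\epsilon
\end{equation}
fails with probability at most $e^{-x}$.

\begin{theorem}[Matrix Chernoff Bound~\cite{Tropp}]\label{thm:tropp}
Let $M_i$ be independent random positive semidefinite $n\times n$ matrices with $\sum\E M_i=L$ and $M_i\pleq rL$.
Then $(1-\epsilon)L\pleq\sum M_i\pleq(1+\epsilon)L$ with probability at least $1-2ne^{-\epsilon^2/(3r)}$.
\end{theorem}

\section{Two examples}\label{sec:examples}

\subsection{Example 1: A spanner that is also a spectral sparsifier}

Let $G$ be the complete graph, and let $Y$ be an $r$-regular Ramanujan graph~\cite{LPS} on the same vertices, with $r$ a large constant.
Let $\Gtil$ be $(n/r)Y$ plus a spanning star whose edges have weight $r^{-1/2}$.
Then $\Gtil$ is a $(1+O(r^{-1/2}))$-spectral approximation of $G$, and its edges form a $2$-spanner.

Now take $S=Y$ and any $K\le\frac12\log_r n$.
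Each vertex reaches at most $2\sqrt n$ others in $K$ steps of $Y$, so
\[
  G\bigl(\overline{S^K}\bigr)\ge\binom n2-n^{3/2},
  \qquad\text{while}\qquad
  \Gtil\bigl(\overline S\bigr)\le n.
\]
Thus \eqref{eqn:def} requires $\sigma=\Omega(n)$.
The short paths in $\Gtil$ have almost no capacity.
A metric approximation must provide short paths and capacity with the same edges.

\subsection{Example 2: Graphs without short cycles}

\begin{proposition}\label{pro:lower}
Let $G$ have $m$ edges of weight $1$ and no cycle of length at most $g$.
Let $\Gtil$ be a reweighted subgraph with $s$ edges.
\begin{itemize}
\item[(a)] If $\Gtil$ is a $(K,\sigma)$-metric approximation of $G$ with $K<g$, then $s=m$.
\item[(b)] If $\Gtil$ has flow quality $(1-\delta)g^2$ with $0<\delta<1$, then $s\ge\delta m/(g+1)$.
\end{itemize}
\end{proposition}
\begin{proof}
Every path between the ends of an edge, other than the edge itself, has at least $g$ edges.
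Part (a) now follows from the spanner property.

For (b), let $W$ be the total weight of $\Gtil$.
If $G$ routes in $\Gtil$ with congestion $\alpha$, then summing the loads gives $\alpha W\ge g(m-s)$.
If $\Gtil$ routes in $G$ with congestion $\alpha'$, then at most $\alpha's$ units of flow use one-edge paths, so $\alpha'm\ge g(W-\alpha's)$.
Hence
\[
  \alpha\alpha'\ge g^2\,\frac{m-s}{m+gs}.
\]
If $\alpha\alpha'\le(1-\delta)g^2$, this gives $\delta m\le(g+1)s$.
\end{proof}

\section{Sampling and Pruning}\label{sec:prune}

Fix $K$ and $\epsilon\in(0,1]$.
Let $B$ be a nonempty set of edges with positive weights $w$.
Let $F$ be a set of edges, disjoint from $B$, with no cycle of length at most $K+1$.
Later $F$ will consist of much heavier edges, and on a first reading it may be taken to be empty.

We call $X\subseteq B$ an \emph{extension} of $F$ if $F\cup X$ has no cycle of length at most $K+1$.
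Given an ordered list of edges of $B$, the \emph{greedy extension} starts from $X=\emptyset$, scans the list, and adds $e$ to $X$ whenever $e\notin(F\cup X)^K$.
The result is an extension.
Moreover, every prefix $P$ of the list satisfies
\begin{equation}\label{eqn:prefix}
  P\subseteq\bigl(F\cup(X\cap P)\bigr)^K.
\end{equation}

The following procedure keeps two edge sets.
The set $E_0$ is what remains of the graph, and $E_1$ is what remains of a sample.
They are pruned separately, so an edge may leave one and stay in the other.
For $a\in\{0,1\}$, a \emph{violation of type $a$} is a set $S\subseteq E_{1-a}$ with
\begin{equation}\label{eqn:violation}
  w_a\bigl(E_a-(F\cup S)^K\bigr)>(1+\epsilon)\,w_{1-a}(E_{1-a}-S).
\end{equation}

\algbox{
$(E_0,E_1,w_1,X_0,X_1)=\prune(B,w,F,N,\epsilon)$
\begin{enumerate}
\item Set $s=\lceil512N\epsilon^{-2}\ln n\rceil$. Draw $s$ edges of $B$ independently, with probabilities proportional to $w$. Let $w_1(e)$ be $w(B)/s$ times the number of draws of $e$.
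\item Set $w_0=w$. For each $a$, let $E_a$ be the support of $w_a$.
\item While a violation $S$ of some type $a$ is found, replace $E_a$ by $E_a\cap(F\cup S)^K$ and replace $E_{1-a}$ by $S$.
\item For each $a$, list the support of $w_a$ starting with the edges still in $E_a$, followed by the others in reverse order of their removal from $E_a$. Let $X_a$ be the greedy extension of this list.
\end{enumerate}}

We leave open how line 3 looks for violations and when it gives up.
The next lemma holds for every such rule.

\begin{lemma}[\prune]\label{lem:prune}
Let $N\ge1$ be an integer.
With probability at least $3/4$, either
\begin{itemize}
\item[(P.a)] the returned set $E_0$ has $w(E_0)\ge w(B)/2$, or
\item[(P.b)] one of the extensions $X_0$, $X_1$ has more than $N$ edges.
\end{itemize}
\end{lemma}

The danger is that a removal of one type can create violations of the other, so that a long cascade consumes the graph.
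We will show that the entire cascade is summarized by two sets with short descriptions.
If much weight is removed, the sample must misjudge one of those sets.

\begin{proof}
Number the steps of line 3 by $\tau=1,2,\dots$, and let $E_a(\tau)$ be the set $E_a$ just after step $\tau$.
Each step removes an edge, so there are at most $2|B|<n^2$ steps.
Set $X_a(\tau)=X_a\cap E_a(\tau)$.
Each $E_a(\tau)$ is a prefix of the list in line 4, so \eqref{eqn:prefix} gives
\begin{equation}\label{eqn:spanned}
  E_a(\tau)\subseteq\bigl(F\cup X_a(\tau)\bigr)^K.
\end{equation}

We say that a step $\tau$ of type $a$ \emph{marks} an edge $e\in B$ if $e\notin(F\cup X_{1-a}(\tau))^K$.
Such a step has two properties.
\begin{itemize}
\item[(i)] It marks every edge that it removes from $E_a$, because $X_{1-a}(\tau)$ is contained in its violation $S$.
\item[(ii)] It marks no edge of $E_{1-a}(\tau)$, by \eqref{eqn:spanned}.
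\end{itemize}
Let $U_a$ be the set of edges whose first mark comes from a step of type $a$.
The sets $U_0$ and $U_1$ are disjoint.

Let $x_a$ be the total $w_a$-weight that steps of type $a$ remove from $E_a$.
Let $y_a$ be the total $w_{1-a}$-weight that they remove from $E_{1-a}$.
Summing \eqref{eqn:violation} gives $x_a\ge(1+\epsilon)y_a$.
We claim that
\begin{equation}\label{eqn:sandwich}
  w_a(U_a)\ge x_a\qquad\text{and}\qquad w_{1-a}(U_a)\le y_a.
\end{equation}
Suppose that a step of type $a$ removes $e$ from $E_a$.
That step marks $e$ by (i).
No earlier step of type $1-a$ marks $e$, by (ii), as $e$ was still in $E_a$.
So $e\in U_a$, which proves the first inequality.

Next, let $e\in U_a$ have $w_{1-a}(e)>0$.
By (ii), $e$ is removed from $E_{1-a}$ at some step.
That step cannot have type $1-a$, since the previous paragraph would then put $e$ in $U_{1-a}$.
So $e$ is counted in $y_a$, which proves the second inequality.

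We now count the possibilities for $(U_0,U_1)$ when (P.b) fails.
For each $a$, record the number of the first step of type $a$.
Also record the edges $g\in X_{1-a}$, each with the number of the first step $\tau$ of type $a$ for which $g\notin E_{1-a}(\tau)$.
Write $\infty$ when there is no such step.
At any step $\tau$ of type $a$, the set $X_{1-a}(\tau)$ consists of the edges whose recorded number exceeds $\tau$.
Among the steps of type $a$, only the recorded ones can therefore mark an edge that earlier ones did not.
So the record determines when each edge first receives a mark of type $a$, and the two records determine $U_0$ and $U_1$.
There are at most $(n^2\cdot n^{4N})^2\le n^{12N}$ pairs of records.
Hence $U_0$ and $U_1$ belong to a family of at most $2n^{12N}$ subsets of $B$ that does not depend on the sample.

For each fixed $U\subseteq B$, Hoeffding's inequality gives
\[
  \Pr\bigl[\,|w_1(U)-w_0(U)|>\epsilon\,w(B)/8\,\bigr]\le2e^{-s\epsilon^2/32}\le2n^{-16N}.
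\]
With probability at least $1-4n^{-4N}\ge3/4$, no set in the family deviates by this much.
In that case, if (P.b) fails, \eqref{eqn:sandwich} gives
\[
  \frac\epsilon2\,x_a\le x_a-y_a\le w_a(U_a)-w_{1-a}(U_a)\le\frac\epsilon8\,w(B).
\]
So $y_a\le x_a\le w(B)/4$ for both $a$.
The weight removed from $E_0$ is $x_0+y_1\le w(B)/2$, which is (P.a).
\end{proof}

\section{Sparsifying Weighted Graphs}\label{sec:weighted}

When the weights lie in a polynomial range, $O(\log n)$ successful calls to \prune\ exhaust the graph.
For general weights we split the edges into classes of polynomial range.
To avoid paying $\gamma_K(n)$ for each class, we charge a class only for the largest extension that we find in it.
This extension is then made available to the much lighter classes.

\algbox{
$\Gtil=\msparsify(G,K,\epsilon)$, where $G$ has weights $w$ of at most $1$.
\begin{enumerate}
\item If $\epsilon<1/n$, return $G$. Otherwise set $\rho=n^2/\epsilon$ and $F_{-2}=F_{-1}=\emptyset$. Let $B_j$ be the set of edges with weights in $(\rho^{-j-1},\rho^{-j}]$.
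\item For $j=0,1,2,\dots$ up to the last nonempty class,
\begin{enumerate}
\item Set $B=B_j$ and $H_j=0$. Let $X$ be the greedy extension of $F_{j-2}$ for any ordering of $B_j$.
\item While $X\ne\emptyset$ and $B\ne\emptyset$,
\begin{enumerate}
\item Call $\prune(B,w,F_{j-2},|X|,\epsilon)$.
\item If $w(E_0)\ge w(B)/2$, add $E_1$ to $H_j$ with weights $w_1$, and delete $E_0$ from $B$.
\item Replace $X$ by the largest of $X$, $X_0$ and $X_1$.
\end{enumerate}
\item Set $F_j=F_{j-2}\cup X$.
\end{enumerate}
\item Let $F=\bigcup_jF_j$, and let $G_F$ be the restriction of $G$ to $F$. Return $\Gtil=\epsilon G_F+\sum_jH_j$.
\end{enumerate}}

Scaling shows that the assumption on the largest weight costs nothing.
When $\epsilon<1/n$, the graph $G$ itself meets all our size bounds, so we assume $\epsilon\ge1/n$.
We call an iteration \emph{successful} if the condition in line 2(b)ii holds.
Let $G_j$ be the restriction of $G$ to $B_j$.

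\begin{lemma}\label{lem:size}
However violations are sought, the expected number of calls to \prune\ is polynomial in $n$, and
\begin{itemize}
\item[(W.1)] $\Gtil$ has $O(\gamma_K(n)\log^2n/\epsilon^2)$ edges, all of which are edges of $G$;
\item[(W.2)] for each edge $g\in B_i$, both $\sum_{j\ge i+2}G_j$ and $\sum_{j\ge i+2}H_j$ have total weight at most $\epsilon\,w(g)$.
\end{itemize}
\end{lemma}
\begin{proof}
A successful iteration at least halves $w(B)$, so each class has $O(\log(n^2\rho))=O(\log n)$ of them.
The set $X$ grows fewer than $n^2$ times in each class.
By Lemma~\ref{lem:prune}, each iteration succeeds or enlarges $X$ with probability at least $3/4$.
This bounds the expected number of calls.

The graph $H_j$ has $O(|X|\log^2n/\epsilon^2)$ edges, where $X=F_j-F_{j-2}$ is the final extension in class $j$.
No $F_j$ has a cycle of length at most $K+1$.
So the final extensions have total size at most $\gamma_K(n)$ over the even classes, and likewise over the odd classes.
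This proves (W.1).

For (W.2), the classes $j\ge i+2$ have total weight at most $(n^2/2)\rho^{-i-2}\le\epsilon\,w(g)/2$.
Each sample has total weight $w(B)$, and $w(B)$ at least halves with each success.
So $H_j$ has total weight at most $2w(B_j)$.
\end{proof}

\subsection{Existence of metric sparsifiers}

\begin{theorem}[Metric Sparsifiers]\label{thm:exist}
For every integer $K\ge1$ and every $\epsilon\in(0,1]$, every weighted graph on $n$ vertices has a reweighted subgraph with $O(\gamma_K(n)\log^2n/\epsilon^2)$ edges that is a $(K,1+\epsilon)$-metric approximation.
\end{theorem}
\begin{proof}
Run \msparsify, and let \prune\ search exhaustively until no violation remains.
We first show that every set $S\supseteq F_{j-2}$ satisfies
\begin{equation}\label{eqn:class}
  G_j\bigl(\overline{S^K}\bigr)\le(1+\epsilon)H_j\bigl(\overline S\bigr)
  \qquad\text{and}\qquad
  H_j\bigl(\overline{S^K}\bigr)\le(1+\epsilon)G_j\bigl(\overline S\bigr).
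\end{equation}
If line 2(a) gives $X=\emptyset$, then $B_j\subseteq F_{j-2}^K$ and $H_j=0$, so both left sides vanish.
Otherwise, consider a successful iteration.
At its end, $S\cap E_{1-a}$ is not a violation of type $a$.
As $F_{j-2}\cup(S\cap E_{1-a})\subseteq S$, this gives
\[
  w_a(E_a-S^K)\le(1+\epsilon)\,w_{1-a}(E_{1-a}-S)\qquad\text{for }a\in\{0,1\}.
\]
The sets $E_0$ of the successful iterations partition $B_j$, so summing proves \eqref{eqn:class}.

Now let $S$ be arbitrary.
If $F\subseteq S$, then \eqref{eqn:class} applies to every class, and we set $z=0$.
Otherwise, let $g\in B_i$ be a heaviest edge of $F-S$, and set $z=w(g)$.
Then $F_{j-2}\subseteq S$ for all $j\le i+1$, so \eqref{eqn:class} applies to those classes.
By (W.2), the remaining classes weigh at most $\epsilon z$ on either side.
In both cases $z\le G_F(\overline S)\le G(\overline S)$, and therefore
\begin{align*}
  G\bigl(\overline{S^K}\bigr)
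  &\le(1+\epsilon)\sum_jH_j\bigl(\overline S\bigr)+\epsilon z
  \le(1+\epsilon)\,\Gtil\bigl(\overline S\bigr),\\
  \Gtil\bigl(\overline{S^K}\bigr)
  &\le(1+\epsilon)\,G\bigl(\overline S\bigr)+\epsilon z+\epsilon\,G_F\bigl(\overline S\bigr)
  \le(1+3\epsilon)\,G\bigl(\overline S\bigr).
\end{align*}
The theorem follows from (W.1) after replacing $\epsilon$ by $\epsilon/3$.
\end{proof}

By Proposition~\ref{pro:lower}(a) with $g=K+1$, some graphs require $\gamma_K(n)$ edges.

\subsection{Preserving flows in polynomial time}

\begin{theorem}[Mutual Routing]\label{thm:route}
There is a randomized algorithm with expected polynomial running time that takes a graph $G$ with rational weights, an integer $K\ge1$ and a rational $\epsilon\in(0,1]$, and returns
\begin{itemize}
\item[(R.1)] a reweighted subgraph $\Gtil$ with $O(\gamma_K(n)\log^2n/\epsilon^2)$ edges, and
\item[(R.2)] routings of $G$ in $\Gtil$ and of $\Gtil$ in $G$, each with congestion $(1+\epsilon)K$ and dilation $K$.
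\end{itemize}
\end{theorem}
\begin{proof}
Run \msparsify.
To look for a violation of type $a$, apply Lemma~\ref{lem:lp} to the graphs $(E_a,w_a)$ and $(E_{1-a},w_{1-a})$, with $\sigma=1+\epsilon$ and unrestricted edges $F_{j-2}$.
Stop pruning when the lemma returns routings for both types.
There are fewer than $n^2$ steps per call, so Lemma~\ref{lem:size} gives the running time and (R.1).

Add up the routings from the successful iterations.
If a class has $X=\emptyset$, route its edges in $F_{j-2}$.
In this way $G_j$ and $H_j$ are routed in each other with dilation $K$ and congestion $(1+\epsilon)K$, apart from the load placed on $F_{j-2}$.

An edge $g\in F\cap B_i$ receives such extra load only from classes $j\ge i+2$.
The paths are simple, so (W.2) bounds this load by $\epsilon\,w(g)$ in each direction.
When we route $G$ in $\Gtil$, the term $\epsilon G_F$ absorbs it.
When we route $\Gtil$ in $G$, we also send each edge of $\epsilon G_F$ along itself, and the congestion is at most $(1+\epsilon)K+2\epsilon\le(1+3\epsilon)K$.
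Again we replace $\epsilon$ by $\epsilon/3$.
\end{proof}

\begin{corollary}\label{cor:steps}
Fix an integer $k\ge1$ and a number $q$ with $(2k-1)^2<q<(2k+1)^2$.
Every weighted $n$-vertex graph has a reweighted subgraph of flow quality $q$ with $O(\gamma_{2k-1}(n)\log^2n)$ edges.
Some graphs on at most $n$ vertices require $\Omega(\gamma_{2k-1}(n))$ edges.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:exist} and Lemma~\ref{lem:lp} with $K=2k-1$ and a small constant $\epsilon$.
For rational weights one may use Theorem~\ref{thm:route} instead.

For the lower bound, take a graph attaining $\gamma_{2k-1}(n)$ and pass to a bipartite subgraph with at least half of its edges.
This subgraph has no cycle of length at most $2k+1$.
Apply Proposition~\ref{pro:lower}(b) with $g=2k+1$.
\end{proof}

\section{Overlapping Random Walks}\label{sec:walks}

Linear programming is too slow for a nearly-linear time algorithm.
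We therefore identify in advance a large set of edges that can be sampled with no pruning.
In this section and the next, $k$ is an integer with $1\le k\le\log n$, and
\[
  T=180k,\qquad K=2T+1,\qquad\Lambda=n^{1/(3k)}.
\]
Running times count arithmetic operations and draws of uniform random numbers.
We fix an orientation of every edge.

Let $R$ be a multiset of edges, and let $\Delta>0$.
Set $\mu(v)=\deg_R(v)+\Delta$.
The \emph{$(R,\Delta)$-walk} leaves $v$ along each incident edge with probability $1/\mu(v)$, and otherwise stays at $v$.
Its transition matrix $W$ has stationary measure $\mu$.
We define
\[
  \nu_v=\frac1{T+1}\sum_{t=0}^TW^t(v,\cdot).
\]
The \emph{overlap} and the \emph{coverage} of a pair $(u,v)$ are
\[
  \ov(u,v)=\sum_z\min\bigl(\nu_u(z),\nu_v(z)\bigr)
  \qquad\text{and}\qquad
  \cov(u,v)=\sum_z\min\bigl(\nu_u(z),\Lambda\nu_v(z)\bigr).
\]
Overlap is what makes sampling safe, and coverage is what we can test quickly.

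\subsection{Most edges are covered}

\begin{lemma}[Coverage]\label{lem:cover}
If $\Delta\le|R|/n$, then at least $9/10$ of the edges $(u,v)$ of $R$, counted with multiplicity, have $\cov(u,v)\ge1/(2(T+1))$.
\end{lemma}
\begin{proof}
Let $v_0,v_1,\dots$ be the stationary walk, and set $\mathcal H_t=-\E\ln W^t(v_0,v_t)$.
As $\mathcal H_0=0$ and $\mathcal H_T\le\ln n$, some $t<T$ has $\mathcal H_{t+1}-\mathcal H_t\le(\ln n)/T$.
By stationarity and the Markov property,
\[
  \mathcal H_{t+1}-\mathcal H_t
  =\E\ln\frac{W^t(v_1,v_{t+1})}{W^{t+1}(v_0,v_{t+1})}
  =\E\,\mathrm{KL}\bigl(W^t(v_1,\cdot)\,\big\|\,W^{t+1}(v_0,\cdot)\bigr),
\]
where $\mathrm{KL}$ is the relative entropy.
The first step goes from $v$ to $u$ along a given edge $(u,v)$ with probability $1/\mu(V)\ge1/(3|R|)$.
By Markov's inequality, for at least $9/10$ of the edges the distributions $P=W^t(u,\cdot)$ and $Q=W^{t+1}(v,\cdot)$ satisfy
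\[
  \mathrm{KL}(P\|Q)\le\frac{30\ln n}T=\frac{\ln\Lambda}2.
\]
The function $x\ln x-x+1$ is convex and nonnegative, with slope $\ln\Lambda$ at $\Lambda$.
It is therefore at least $(x-\Lambda)_+\ln\Lambda$.
Setting $x=P(z)/Q(z)$ and averaging over $Q$ gives
\[
  \sum_z\bigl(P(z)-\Lambda Q(z)\bigr)_+\le\frac{\mathrm{KL}(P\|Q)}{\ln\Lambda}\le\frac12.
\]
So $\sum_z\min(P(z),\Lambda Q(z))\ge1/2$.
Finally, $\nu_u\ge P/(T+1)$ and $\nu_v\ge Q/(T+1)$.
\end{proof}

\subsection{Recognizing covered edges}

We cannot afford to write down the distributions $\nu_v$.
Instead we give a few random vertices a large boost, which draws overlapping walks to the same endpoints.
Set
\[
  M=8(T+1)n,\quad
  \beta=1+\ln M,\quad
  J=\lceil5\beta\Lambda\rceil,\quad
  s_0=\frac1{640\beta(T+1)},\quad
  \eta=\frac{s_0}{\beta J}.
\]
Note that $\Lambda\le J\le1/\eta=O(\Lambda\log^4n)$.

\algbox{
$A=\test(R,\Delta,B)$, where $B$ is a set of edges.
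\begin{enumerate}
\item Repeat the following trial $\lceil c_1s_0^{-1}\ln n\rceil$ times, where $c_1$ is a large constant.
\begin{enumerate}
\item For each vertex $z$, draw $r_z$ uniformly from $(0,1]$ and set $\xi_z=\min(M,1/r_z)$.
\item Let $\pi_v$ be the distribution proportional to $\nu_v(z)\xi_z$. For each vertex $v$, draw one \emph{leader} and a \emph{list} of $J$ vertices, all independently from $\pi_v$.
\item An edge $(u,v)\in B$ \emph{passes} if the leader of $u$ is in the list of $v$.
\end{enumerate}
\item Return the edges that pass at least a $2s_0$ fraction of the trials.
\end{enumerate}}

\begin{lemma}[\test]\label{lem:test}
With probability at least $1-n^{-9}$,
\begin{itemize}
\item[(T.1)] every edge of $A$ has overlap at least $\eta$, and
\item[(T.2)] every edge of $B$ with coverage at least $1/(4(T+1))$ is in $A$.
\end{itemize}
The running time is $\softO(|R|+|B|+nJ)$.
\end{lemma}
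\begin{proof}
Let $s$ be the probability that $(u,v)$ passes one trial.
We have $\xi_z\ge1$ and $\E\xi_z=\beta$.
The first of these gives $\pi_v(z)\le\nu_v(z)\xi_z$, and so
\[
  s\le\E\sum_z\pi_u(z)\min\bigl(1,J\pi_v(z)\bigr)
  \le J\,\E\sum_z\min\bigl(\pi_u(z),\pi_v(z)\bigr)
  \le J\beta\,\ov(u,v).
\]
Thus $s<s_0$ when the overlap is less than $\eta$.

For a lower bound, let $a_z=\min(\nu_u(z),\Lambda\nu_v(z))$, and consider a vertex $z$ with $a_z\ge1/M$.
With probability $a_z$ we have $\xi_z\ge1/a_z$.
Independently, by Markov's inequality, both $\sum_{y\ne z}\nu_u(y)\xi_y$ and $\sum_{y\ne z}\nu_v(y)\xi_y$ are at most $4\beta$ with probability at least $1/2$.
When all this happens, $\pi_u(z)\ge1/(5\beta)$ and $\pi_v(z)\ge1/(5\beta\Lambda)\ge1/J$.
Then $z$ is the leader of $u$ and lies in the list of $v$ with probability at least $1/(10\beta)$.
These events are disjoint for different $z$, so
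\[
  s\ge\frac{\cov(u,v)-n/M}{20\beta}.
\]
This is at least $4s_0$ for the edges in (T.2).
Both properties now follow from the Chernoff bound and a union bound over $B$.

To implement a trial, compute the vectors $h_t=W^t\xi$ for $t\le T$.
To sample from $\pi_v$, choose $t$ with probability proportional to $h_t(v)$ and walk $t$ steps from $v$.
When $i$ steps remain, move from $x$ to $y$ with probability $W(x,y)h_{i-1}(y)/h_i(x)$.
The product of these probabilities telescopes, so the walk ends at $z$ with probability $W^t(v,z)\xi_z/h_t(v)$, as required.
After $O(T(|R|+n))$ operations to build tables of partial sums, each sample takes time $O(T\log n)$.
Each edge is then checked by one search in a sorted list.
There are $O(\log^3n)$ trials.
\end{proof}

\subsection{Sampling overlapping edges}

Set
\[
  \kappa=24T/\eta^2\qquad\text{and}\qquad\Gamma=40\kappa\eta^{-1}\ln n.
\]

\begin{theorem}[Sampling Overlapping Edges]\label{thm:sample}
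Let $\epsilon\in(0,1]$.
Let $A$ be a weighted graph whose edges all have overlap at least $\eta$ in the $(R,\Delta)$-walk.
Let $\Atil$ be a sum of independent random graphs, each consisting of at most one edge, of weight at most $b$.
Suppose that $\E\Atil=A$.
Then, with probability at least $1-n^{-9}$,
\begin{itemize}
\item[(S.1)] $\Atil\dom(1+\epsilon)A+\dfrac{\Gamma b}{\epsilon\Delta}R$, and
\item[(S.2)] $(1-\epsilon)A\dom\Atil+\dfrac{\Gamma b}{\epsilon\Delta}R$.
\end{itemize}
\end{theorem}

There are too many sets $S$ for a union bound.
The following lemma uses the room between $S$ and $S^K$ to replace $S$ by a set whose description is short when $S$ misses little of $R$.

\begin{lemma}[Short Descriptions]\label{lem:count}
Let $A$ be a set of edges with overlap at least $\eta$ in the $(R,\Delta)$-walk.
There are families $\mathcal U_0=\{\emptyset\},\mathcal U_1,\mathcal U_2,\dots$ of subsets of $A$, with $|\mathcal U_j|\le n^{9j/\eta}$, such that the following holds.
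For every set of pairs $S$ there are $j\le\kappa R(\overline S)/\Delta$ and $U\in\mathcal U_j$ with
\[
  A-S^K\subseteq U\subseteq A-S.
\]
\end{lemma}
\begin{proof}
Let $q_v$ be the probability that the walk from $v$ crosses an edge outside $S$ in its first $T$ steps.
By stationarity, $\sum_v\mu(v)q_v\le2T\,R(\overline S)$.
Call $v$ \emph{damaged} if $q_v>\eta^2/12$, and let $j$ be the number of damaged vertices.
As $\mu\ge\Delta$, we have $j\le\kappa R(\overline S)/\Delta$.

Call two vertices \emph{close} if their overlap is at least $\eta^2/4$.
This relation does not depend on $S$.
Two undamaged close vertices $u$ and $v$ are at distance at most $2T$ in $S$.
Indeed, discarding the walks that cross an edge outside $S$ reduces their overlap by at most $q_u+q_v<\eta^2/4$, so some vertex is still reached from both.

For each damaged $u$, consider the undamaged vertices $v$ joined to $u$ by an edge of $A\cap S$.
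Let $Y_u$ be a maximal set of them of which no two are close.
We claim that $|Y_u|\le2/\eta$.
If not, choose $r=\lceil2/\eta\rceil$ members $v_1,\dots,v_r$, and set $f_i=\min(\nu_u,\nu_{v_i})$.
Pointwise,
\[
  \nu_u\ge\max_if_i\ge\sum_if_i-\sum_{i<i'}\min(f_i,f_{i'}).
\]
Summing over $V$ gives the contradiction
\[
  1\ge r\eta-\binom r2\frac{\eta^2}4\ge\frac34\,r\eta\ge\frac32.
\]

Next, list the edges of $A\cap S$ with two damaged ends, and let $X$ be the greedy extension of the empty graph for this list.
All these edges lie in $X^K$, and
\[
  |X|\le\gamma_K(j)\le j^{1+1/(T+1)}+j\le2j/\eta.
\]

Obtain $U$ from $A$ by deleting
\begin{enumerate}
\item the edges with no damaged end,
\item the edges joining a damaged $u$ to an undamaged $v$ that is close to a member of $Y_u$, and
\item the edges in $X^K$.
\end{enumerate}
Every edge of $A\cap S$ is deleted, by the maximality of the sets $Y_u$ and the choice of $X$.
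The ends of a deleted edge are at distance at most $2T$, $2T+1$ or $K$ in $S$, in the three respective cases.
This proves both inclusions.

The set $U$ is determined by the damaged vertices, the sets $Y_u$, and $X$.
For a given $j$, these can be chosen in at most $n^j\cdot n^{4j/\eta}\cdot n^{4j/\eta}\le n^{9j/\eta}$ ways.
When $j=0$, the set $U$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Apply Lemma~\ref{lem:count} to the edges of $A$.
For each $j\ge1$ and $U\in\mathcal U_j$, apply \eqref{eqn:chernoff} to $Z=\Atil(U)$ with $x=20j\eta^{-1}\ln n$.
The probability that any of these inequalities fails is at most $\sum_{j\ge1}2n^{-11j/\eta}\le n^{-9}$.
Suppose that none fails.

Given $S$, take $j$ and $U$ from the lemma.
The additive term in \eqref{eqn:chernoff} is at most
\[
  \mathrm{err}=\frac{\Gamma b}{\epsilon\Delta}\,R\bigl(\overline S\bigr).
\]
The two inclusions now give
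\begin{align*}
  \Atil\bigl(\overline{S^K}\bigr)
  &\le\Atil(U)\le(1+\epsilon)A(U)+\mathrm{err}\le(1+\epsilon)A\bigl(\overline S\bigr)+\mathrm{err},\\
  (1-\epsilon)A\bigl(\overline{S^K}\bigr)
  &\le(1-\epsilon)A(U)\le\Atil(U)+\mathrm{err}\le\Atil\bigl(\overline S\bigr)+\mathrm{err}.
\end{align*}
These hold trivially when $j=0$.
\end{proof}

\section{Sparsifying in Nearly-Linear Time}\label{sec:fast}

The error term in Theorem~\ref{thm:sample} is a multiple of the graph in which the walks move.
In (S.1) the input graph must pay for it, and in (S.2) the sparsifier must.
We therefore test each edge twice.
The first test walks in the input graph.
The second walks in a sparse random graph $R$, which we add to the sparsifier with a small weight.
Edges that fail either test wait for a later round.

\algbox{
$\Gtil=\fast(G,k,\epsilon)$
\begin{enumerate}
\item Set $I=\lceil6\log n\rceil$, $\delta=\epsilon/(K^2I)$ and $D=\lceil2\Gamma/(\epsilon\delta)\rceil$. Start with $\Gtil=0$.
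\item For each integer $i$ for which the set $B$ of edges with weights in $[2^i,2^{i+1})$ is nonempty, repeat the following round while $|B|>nD$, at most $I$ times.
\begin{enumerate}
\item Set $p=nD/|B|$ and $B'=\test(B,D/p,B)$. If $B'=\emptyset$, end the round.
\item Let $R$ be a multiset of $nD$ independent uniform draws from $B'$.
\item Set $A=\test(R,D,B')$.
\item Add each edge $e\in A$ to $\Gtil$ independently with probability $p$, at weight $G(e)/p$.
\item Add $2^i(\delta/p)R$ to $\Gtil$, and delete $A$ from $B$.
\end{enumerate}
\item Add every edge that was never deleted to $\Gtil$, at its original weight.
\end{enumerate}}

\begin{theorem}[\fast]\label{thm:fast}
Let $G$ have $n$ vertices and $m$ edges, with weights in $[1,\omega]$.
Let $\epsilon\in(0,1]$, and let $k$ be an integer with $1\le k\le\log n$.
Let $\Gtil=\fast(G,k,\epsilon/4)$.
Then
\begin{itemize}
\item[(F.1)] every edge of $\Gtil$ is an edge of $G$;
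\end{itemize}
and with probability at least $1-1/n$,
\begin{itemize}
\item[(F.2)] $\Gtil$ is a $(360k+1,1+\epsilon)$-metric approximation of $G$,
\item[(F.3)] $\Gtil$ is a $(1+\epsilon)$-spectral approximation of $G$, and
\item[(F.4)] $\Gtil$ has $O(\epsilon^{-2}n^{1+1/k}\log^{18}n\,\log(2\omega))$ edges.
\end{itemize}
The running time is $\softO(m)$.
\end{theorem}
\begin{proof}
We analyze $\fast(G,k,\epsilon)$ for $\epsilon\le1/4$, and substitute $\epsilon/4$ at the end.
Property (F.1) is clear.
A round is executed only when $|B|>nD\ge nJ$, so by Lemma~\ref{lem:test} it takes time $\softO(|B|)$.
Each edge takes part in at most $I$ rounds, which gives the running time.

If $D\ge n$, no round is executed and $\Gtil=G$, which satisfies all the claims.
So we may assume that $n>D>10^9$.
There are at most $n^2I$ rounds in all.
We will use a few events per round, and one more at the end, each of which fails with probability at most $n^{-9}$.
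Hence all of them hold with probability at least $1-1/n$.
When discussing one class, we scale its weights to lie in $[1,2)$.
The symbols $B$, $B'$ and $R$ denote unweighted graphs, while $A$ carries the weights of $G$.

\medskip\noindent\textit{Size.}
We show that a round leaves at most $|B|/4$ edges in expectation.
As $D/p=|B|/n$, Lemma~\ref{lem:cover} and (T.2) give $|B'|\ge(9/10)|B|$.

Let $e$ be one more uniform draw from $B'$.
The $nD+1$ draws are exchangeable.
So, by Lemma~\ref{lem:cover}, with probability at least $9/10$ the edge $e$ has coverage at least $1/(2(T+1))$ in the $(R+e,D)$-walk.
Removing $e$ changes each row of the transition matrix by at most $1/D$ in total variation, and hence each $\nu_v$ by at most $T/D$.
The coverage of $e$ therefore falls by at most $(1+\Lambda)T/D$.
This is at most $1/(4(T+1))$, because $D\ge T/\eta\ge8\Lambda T(T+1)$.

Thus, in expectation, at least $9/10$ of the edges of $B'$ meet the condition of (T.2) in the second test.
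Allowing for failures of both tests,
\[
  \E|B-A|\le\bigl(1/5+2n^{-9}\bigr)|B|\le|B|/4.
\]
The probability that more than $nD$ edges remain after $I$ rounds is then at most $n^24^{-I}\le n^{-10}$.
By the Chernoff bound, line 2(d) adds at most $2nD$ edges in each round.
So each class contributes $O(nDI)$ edges.
As $D=O(\epsilon^{-2}\Lambda^3\log^{17}n)$ and $\Lambda^3=n^{1/k}$, we obtain (F.4).

\medskip\noindent\textit{Metric approximation.}
Let $\Atil$ be the graph added in line 2(d).
By (T.1), the edges of $A$ have overlap at least $\eta$ in both walks.
Apply Theorem~\ref{thm:sample} with $b=2/p$, using (S.1) for the $(B,D/p)$-walk and (S.2) for the $(R,D)$-walk.
Since $2\Gamma/(\epsilon D)\le\delta$, we get
\begin{equation}\label{eqn:round}
  \Atil\dom(1+\epsilon)A+\delta B
  \qquad\text{and}\qquad
  (1-\epsilon)A\dom\Atil+(\delta/p)R.
\end{equation}
The graph $R/p$ is itself a sum of independent edges of weight $1/p$.
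Its expectation is $(|B|/|B'|)B'$, which is at most $(10/9)B$.
Applying (S.1) to it, for the $(B,D/p)$-walk and with accuracy parameter $1$, gives
\begin{equation}\label{eqn:scaffold}
  R/p\dom3B.
\end{equation}

Each edge lies in at most $I$ of the sets $B$.
So, in the original scale, the graphs $\delta B$ of all rounds sum to at most $\delta IG=(\epsilon/K^2)G$.
Let $Z$ be the sum of the graphs added in line 2(e).
Summing \eqref{eqn:round} and \eqref{eqn:scaffold} over all rounds, and including the edges from line 3, yields
\begin{equation}\label{eqn:total}
  Z\dom(3\epsilon/K^2)\,G,\qquad
  \Gtil\dom(1+2\epsilon)\,G,\qquad
  (1-\epsilon)\,G\dom\Gtil.
\end{equation}

\medskip\noindent\textit{Spectral approximation.}
Consider an edge $e\in A$, regarded as a graph with one edge of weight $1$.
Apply Lemma~\ref{lem:count} to the $(B,D/p)$-walk.
If $e\notin S^K$, then $U\ne\emptyset$, so $j\ge1$ and $B(\overline S)\ge D/(\kappa p)$.
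In other words, $e\dom(\kappa p/D)B$.
By Proposition~\ref{pro:dom}, the edge that line 2(d) may add satisfies
\[
  \frac{G(e)}p\,L_e\pleq\frac{2\kappa K^2}D\,L_G\pleq\frac{\epsilon^2}{40\ln n}\,L_G.
\]
The coins of line 2(d) do not affect the rest of the algorithm, so we may condition on all other choices.
Then $\Gtil-Z$ is a sum of independent edges with expectation $G$.
We split the deterministic edges of line 3 into parallel pieces light enough to obey the same bound.
Theorem~\ref{thm:tropp} now gives
\[
  (1-\epsilon)L_G\pleq L_{\Gtil-Z}\pleq(1+\epsilon)L_G.
\]
By \eqref{eqn:total} and Proposition~\ref{pro:dom}, we also have $L_Z\pleq3\epsilon L_G$.
Hence $(1-\epsilon)L_G\pleq L_{\Gtil}\pleq(1+4\epsilon)L_G$.

Substituting $\epsilon/4$ for $\epsilon$ here and in \eqref{eqn:total} proves (F.2) and (F.3).
\end{proof}

\section{Final Remarks}

We have read weights as capacities and measured paths by their number of edges.
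If the edges also have lengths, one may group them into classes whose lengths agree within a factor of $2$, and treat each class separately.
Each edge is then routed on paths at most $2K$ times as long as itself.
The congestion is unchanged, and the size is multiplied by the number of classes.

Three questions remain open.
We do not know whether the factor $\log^2n$ in Theorem~\ref{thm:exist} can be removed.
For $K\ge n$, metric approximation is the same as cut approximation, and \cite{BSS} removes it.
We also do not know how to obtain \eqref{eqn:def} in polynomial time with the exact stretch and size of Theorem~\ref{thm:exist}.
Finally, the lower bound in Corollary~\ref{cor:steps} applies only to subgraphs, and sparsifiers with new edges or vertices may do better.

\end{document}
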